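# Optimal Sample Size and Regularization for Least-Squares Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

In fitted Q-iteration (FQI), a regression model is refitted on labels computed from its own predictions, so sampling errors are fed back into training. With on-policy data the population iteration is a contraction, but its empirical version need not converge. For $d$ features of bounded leverage and effective horizon $H$, existing guarantees for FQI and for its fixed point, least-squares temporal difference learning (LSTD), ask for at least $dH^2$ independent transitions. We show that the worst-case threshold is $dH\sqrt{\min\{d,H\}}$, up to one logarithm. Above it, FQI converges without any realizability or completeness assumption, and below it FQI can diverge exponentially. Above the threshold, we also determine the worst-case error of LSTD up to absolute constants. Finally, for bounded features in any dimension, the smallest ridge penalty that stabilizes FQI on $n$ samples at every discount factor is of order $n^{-2/3}$, again up to a logarithm. The upper bounds rest on a Bernstein inequality for the spectral radius, in which the larger of the two matrix variances is replaced by their geometric mean.

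## 1. Introduction

Value functions are usually learned by bootstrapping: the label of a state is its reward plus the discounted prediction of the current model at the next state. FQI (Ernst et al., 2005) alternates between relabeling a fixed dataset in this way and solving a least-squares problem. With linear features, its fixed point is the LSTD estimator (Bradtke & Barto, 1996). If states are drawn from the stationary distribution of the evaluated policy, the population version of this loop contracts by the discount factor $\gamma$ (Tsitsiklis & Van Roy, 1997).

However, the margin of this contraction is only $1/H=1-\gamma$, and a finite set of independent transitions is not stationary. The standard analysis requires the operator norm of the sampling error, of order $\sqrt{d/n}$, to be smaller than the margin. This costs $n\gtrsim dH^2$ samples. For bounded features, the same argument calls for a ridge penalty of order $n^{-1/2}$. In tabular problems, the analogous quadratic barrier was lowered to a linear one by Li et al. (2020). For general features, Perdomo et al. (2023) characterize the population conditions under which FQI and LSTD succeed, and they leave sharp rates and lower bounds open. To our knowledge, the number of samples that these two methods need was not known even for on-policy data.

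In this work, we settle the on-policy question. The answer is neither linear nor quadratic in the horizon. Convergence is governed by a spectral radius, and the sampling error of the Bellman equation is far from symmetric, so its spectral radius can be much smaller than its norm. Let $L\ge d$ bound the leverage of the features ($L\asymp d$ for well-spread features), and set
$$
n_*:=LH\sqrt{\min\{d,H\}} .
$$
We make the following contributions.

1. We prove a Bernstein inequality for the spectral radius of a sum of independent matrices (Theorem 4.1). It implies that unregularized FQI converges once $n\gtrsim n_*\log(LH)$ (Theorem 4.2). Conversely, we construct an on-policy problem on which FQI diverges with a constant fraction of $n_*$ samples (Theorem 4.3).
2. Above this threshold, we show that the worst-case error of LSTD, in units of $H$ times the size of the rewards, is of order $\sqrt{LH/n}+n_*/n$ (Corollary 4.4).
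3. For features of norm at most one, we show that a ridge penalty of order $(\log n/n)^{2/3}$ stabilizes FQI in every dimension and at every discount factor, and that the exponent $2/3$ is optimal (Theorem 5.2).

## 2. Related work

**Least-squares policy evaluation.** Duan et al. (2021) study regularized kernel LSTD with independent on-policy transitions. They obtain variance-dependent rates past a sample size threshold, together with minimax lower bounds. The first term of our error bound is the parametric form of their rate. Perdomo et al. (2023) analyze FQI and LSTD through the operator norm of the sampling error, which in our setting requires $n\gtrsim LH^2$ in the worst case. Under Bellman completeness, Duan & Wang (2020) require of order $dH^2$ episodes of length $H$. Pires & Szepesvári (2012) study penalized estimators, and Amortila et al. (2026) give off-policy guarantees for LSTD in terms of a coverage parameter. Error amplification in FQI is documented by Wang et al. (2021b), and Brellmann et al. (2024) analyze LSTD with random features in a proportional limit. Along a single trajectory, the empirical operator is a contraction by construction (Lazaric et al., 2012), so the stability question concerns separately sampled transitions.

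**Spectral radius and incidental parameters.** The matrix Bernstein inequality (Tropp, 2012) controls the norm by the larger of two variances. For matrices with independent entries, bounding the spectral radius through high powers is classical (Geman, 1986; Benaych-Georges et al., 2020). We combine this idea with the Hoeffding decomposition (Efron & Stein, 1981). We also split a multiplication operator into creation, annihilation and diagonal parts, a device from noncommutative Khintchine inequalities (Haagerup & Pisier, 1993; Ricard & Xu, 2006). The energy norm that we use appears in analyses of temporal difference learning by Ollivier (2018) and Liu & Olshevsky (2021). Our lower bound exploits an incidental parameter bias of the kind known in dynamic panel models (Nickell, 1981).

## 3. Preliminaries and problem setup

We observe $n$ transitions, each consisting of a feature vector, a reward and the feature vector of the next state. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We denote by $\rho(\cdot)$ the spectral radius and by $c,C$ positive absolute constants.

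**Assumption 3.1** (Stationary transitions). The triples $(x_i,r_i,x_i')\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ are i.i.d. copies of $(x,r,x')$. The features are bounded, $\|r\|^2:=\mathbb E r^2<\infty$, and
$$
\mathbb E[x'x'^\top]\preceq\Sigma:=\mathbb E[xx^\top].
$$

An instance is *on-policy* if $x=\phi(s)$ and $x'=\phi(s')$, where $s$ follows a stationary distribution $\mu$ of a Markov chain and $s'$ is its successor. The matrix inequality is then an equality. Assumption 3.1 also covers off-policy data with low distribution shift (Wang et al., 2021a): if $\mathbb E[x'x'^\top]\preceq\beta\Sigma$ with $1\le\beta<\gamma^{-2}$, we replace $(x',\gamma)$ by $(x'/\sqrt\beta,\gamma\sqrt\beta)$. We assume nothing about mixing, realizability or Bellman completeness.

FQI with ridge penalty $\lambda\ge0$ computes
$$
\theta^{(k+1)}=\arg\min_\theta\Big\{\frac1n\sum_{i=1}^n\big(r_i+\gamma x_i'^\top\theta^{(k)}-x_i^\top\theta\big)^2+\lambda\|\theta\|_2^2\Big\}.
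$$
Let $\hat\Sigma,\hat\Gamma,\hat g$ be the empirical means of $xx^\top,xx'^\top,xr$, and let $\Sigma,\Gamma,g$ be their expectations. For $z\in\mathbb C$, define
$$
\hat A(z)=\hat\Sigma+\lambda I-z\hat\Gamma,\qquad A(z)=\Sigma+\lambda I-z\Gamma .
$$
Then $\theta^{(k+1)}=\hat A(0)^{-1}(\hat g+\gamma\hat\Gamma\theta^{(k)})$.

We call FQI *stable* if $\hat A(z)$ is invertible for all $|z|\le\gamma$. Equivalently, $\hat A(0)$ is invertible and $\rho(\gamma\hat A(0)^{-1}\hat\Gamma)<1$. In this case, the iterates converge geometrically from every initialization to the LSTD estimator $\hat\theta=\hat A(\gamma)^{-1}\hat g$. We say that FQI *diverges* if $\hat A(0)$ is invertible and the iterates started at zero satisfy $\limsup_k\|\theta^{(k)}\|_2^{1/k}>1$.

The target is the population fixed point $\theta^*=A(\gamma)^{-1}g$. We measure the error of the predicted values,
$$
\|\hat\theta-\theta^*\|_\Sigma:=\|\Sigma^{1/2}(\hat\theta-\theta^*)\|_2 ,
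$$
which is infinite by convention if $\hat A(\gamma)$ is singular. The noise level is $\sigma^2:=\mathbb E\xi^2$, where $\xi:=r+\gamma x'^\top\theta^*-x^\top\theta^*$.

## 4. Analysis in the unregularized setting

Throughout this section, $\lambda=0$ and $\Sigma\succ0$. An instance has *leverage at most $L$* if $x^\top\Sigma^{-1}x\le L$ and $x'^\top\Sigma^{-1}x'\le L$ almost surely.

**A Bernstein inequality for the spectral radius.** Our main tool is the following result, proved in Appendix A.

**Theorem 4.1** (Spectral radius – independent sums). *Let $\omega_1,\dots,\omega_n$ be independent. Let $X=\sum_iX_i$, where $X_i=X_i(\omega_i)\in\mathbb C^{d\times d}$ is centered and $\|X_i\|_{\rm op}\le R$. Assume that, for some $0<a\le b$,*
$$
\sum_i\mathbb E[X_i^*X_i]\preceq a^2I,\qquad\sum_i\mathbb E[X_iX_i^*]\preceq b^2I .
$$
*For an integer $k\ge1$, set $\beta_k=2\sqrt{kab}+kR$. Then*
$$
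\Pr\big(\rho(X)>e\beta_k\big)\le d\,e^{-2k}. \tag{1}
$$
*Furthermore, if $F=\sum_iF_i(\omega_i)$ is a sum of centered, square-integrable vectors, then*
$$
\big(\mathbb E\|X^{k-1}F\|_2^2\big)^{1/2}\le\sqrt{b/a}\;\beta_k^{k-1}\big(\mathbb E\|F\|_2^2\big)^{1/2}. \tag{2}
$$

Thus $\rho(X)\lesssim\sqrt{ab\log d}+R\log d$, whereas the usual bound on the norm has $b$ in place of $\sqrt{ab}$. The geometric mean cannot be improved. Indeed, take $X=\sum_{i=1}^m\pm(e_0e_i^\top+m^{-1/2}e_ie_0^\top)$ with independent signs. Then $a=R=1$, $b=\sqrt m$ and $\rho(X)=m^{1/4}$.

**Convergence and error at the fixed point.** In a suitable norm, the relative sampling error of $\hat A(z)$ has $a^2\lesssim LH/n$ and $b^2\lesssim LH\min\{d,H\}/n$. Hence $ab\lesssim n_*/n$, which leads to the next statement. Its proof is in Appendix B.

**Theorem 4.2** (Upper bound – unregularized). *Let Assumption 3.1 hold with leverage at most $L$. Let $\delta\in(0,1/2]$ and $n\ge Cn_*\log(2LH/\delta)$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ on which FQI is stable, and*
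$$
\Big(\mathbb E\big[\|\hat\theta-\theta^*\|_\Sigma^2\,\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le C\sigma\sqrt H\Big(\sqrt{\frac{LH}{n}}+\frac{n_*}{n}\Big).
$$
*Moreover, $\sigma\le4\sqrt H\,\|r\|$.*

**Optimal sample size and worst-case error.** Both the threshold and the error bound are attained, as we prove in Appendix C.

**Theorem 4.3** (Lower bound – unregularized). *Let $d\ge2$, $H\ge2$, $L\ge27d$ and $n\ge CL(H+\log d)$. For each of the following statements, there is an on-policy instance with finitely many states, nonzero rewards and leverage at most $L$ on which it holds with probability at least $0.9$.*

1. *The error satisfies $\|\hat\theta-\theta^*\|_\Sigma\ge cH\|r\|\min\big\{1,\sqrt{LH/n}+n_*/n\big\}$.*
2. *If $n\le cn_*$, then FQI diverges.*

The range of $n$ in the second statement is nonempty as soon as $\min\{d,H\}$ exceeds an absolute constant and $\log d\le H$. Combining Theorem 4.3 with Theorem 4.2 (for $\delta=1/4$) and Markov's inequality gives the following.

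**Corollary 4.4** (Worst-case error – unregularized). *Let $d,H\ge2$, $L\ge27d$ and $n\ge Cn_*\log(2LH)$. Over on-policy instances with nonzero rewards and leverage at most $L$,*
$$
\sup\ \operatorname{median}\left(\frac{\|\hat\theta-\theta^*\|_\Sigma}{H\|r\|}\right)\asymp\sqrt{\frac{LH}{n}}+\frac{LH\sqrt{\min\{d,H\}}}{n}.
$$

We point out three consequences.

- For $L\asymp d\ge H$, the threshold is $dH^{3/2}$ up to a logarithm. For $\varepsilon\le c/\log(2LH)$, LSTD needs $\Theta(dH/\varepsilon^2+dH^{3/2}/\varepsilon)$ samples in the worst case to reach error $\varepsilon H\|r\|$.
- The iteration matrix does not involve the rewards. Hence realizability does not restore stability: on the hard instance, the iterates blow up for any rewards and almost every initialization.
- The factor $\sqrt{\min\{d,H\}}$ is a cost of the estimator, rather than of the problem. One pass of preconditioned TD(0) reaches error $\varepsilon H\|r\|$ with $\tilde O(LH/\varepsilon^2)$ samples, by a standard argument recalled in Appendix D. At a small constant accuracy, LSTD can therefore need polynomially more data than TD(0).

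The hard instance contains many two-state cycles. Each cycle has a private feature, and one further feature is shared by all of them. A cycle is sampled unequally often in its two directions. This imbalance has mean zero, but fitting the private feature weights it by a factor that depends on the same counts. The resulting bias has the same sign in every cycle, and it accumulates into positive feedback on the shared feature.

## 5. Analysis in the regularized setting

We now allow $\lambda>0$ and ask how much regularization is needed to offset this feedback.

**Convergence under a ridge penalty.** The discount and the penalty act together through the matrix $B:=(1-\gamma)\Sigma+\lambda I$. The following result is proved in Appendix B.

**Theorem 5.1** (Upper bound – regularized). *Let Assumption 3.1 hold and $B\succ0$. Let $K\ge h\ge1$ be such that $\Sigma\preceq hB$ and, almost surely, $x^\top B^{-1}x\le K$ and $x'^\top B^{-1}x'\le K$. Set $q=\min\{d,h\}$. If $\delta\in(0,1/2]$ and*
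$$
n\ge CK\sqrt q\,\log(2K/\delta),
$$
*then there is an event $\mathcal E$ of probability at least $1-\delta$ on which FQI is stable, and*
$$
\Big(\mathbb E\big[\|\hat\theta-\theta^*\|_\Sigma^2\,\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le C\sigma\sqrt h\Big(\sqrt{\frac Kn}+\frac{K\sqrt q}{n}\Big).
$$
*Moreover, $\sigma\le4\sqrt h\,\|r\|$.*

Theorem 4.2 is the case $\lambda=0$, $K=LH$, $h=H$. Since $q\le h$, the sample size condition can always be met independently of $d$.

**Optimal regularization.** For features in the unit ball, we may take $K=h=\max\{1,1/\lambda\}$. This gives the first part of the next theorem. The second part is proved in Appendix C.

**Theorem 5.2** (Optimal regularization – bounded features).

1. *Let Assumption 3.1 hold with $\|x\|_2,\|x'\|_2\le1$. Let $\delta\in(0,1/2]$, $n\ge C\log(n/\delta)$ and $\lambda\ge C(\log(n/\delta)/n)^{2/3}$. Then, for any $d$ and $\gamma$, FQI is stable with probability at least $1-\delta$.*
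2. *Let $n\ge C$, $0<\lambda\le n^{-2/3}/500$ and $1-\gamma\le n^{-2/3}/100$. Then there is an on-policy instance with $\|\phi\|_2\le1$ on which FQI diverges with probability at least $0.9$.*

The optimal penalty is thus polynomially smaller than the sampling error of $\hat A(\gamma)$, whose norm can be of order $n^{-1/2}$.

## 6. Conclusions

We have determined, up to a logarithm, the sample size $LH\sqrt{\min\{d,H\}}$ and the ridge penalty $n^{-2/3}$ at which least-squares bootstrapping on independent on-policy transitions becomes stable in the worst case. Above this sample size, the worst-case error of LSTD is determined up to constants. We do not know whether the logarithm in the threshold is needed as a multiplicative factor. Our lower bound on the error uses a misspecified instance, and whether the term $n_*/n$ persists under realizability remains open. Theorem 4.1 may also be useful for other estimators that solve nonsymmetric empirical equations, such as instrumental variable regression.

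## A. Proof of Theorem 4.1

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb C^d$-valued functions of $(\omega_1,\dots,\omega_n)$, with norm $\|\cdot\|$. Let $E_i$ integrate out $\omega_i$, and set $Q_i=I-E_i$. These operators are commuting orthogonal projections.

For $J\subseteq[n]$, let $\mathcal H_J$ be the range of $\prod_{i\in J}Q_i\prod_{i\notin J}E_i$, and let $\mathcal H_j=\bigoplus_{|J|=j}\mathcal H_J$. Constant vectors belong to $\mathcal H_0$, and the vector $F$ of the statement belongs to $\mathcal H_1$. Moreover,
$$
\sum_i\|Q_iG\|^2=j\|G\|^2\qquad\text{for }G\in\mathcal H_j. \tag{3}
$$

We view $X_i$ as a multiplication operator on $\mathcal H$. Since it is centered, $E_iX_iE_i=0$. Therefore $X=X^++X^0+X^-$, where
$$
X^+=\sum_iQ_iX_iE_i,\qquad X^0=\sum_iQ_iX_iQ_i,\qquad X^-=\sum_iE_iX_iQ_i .
$$
As $X_i$ commutes with $E_l$ for $l\ne i$, these operators map $\mathcal H_j$ into $\mathcal H_{j+1}$, $\mathcal H_j$ and $\mathcal H_{j-1}$, respectively. Here $\mathcal H_j=\{0\}$ for $j<0$ and for $j>n$.

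**Lemma A.1.** *The restrictions of $X^+,X^0,X^-$ to $\mathcal H_j$ have norms at most $a\sqrt{j+1}$, $jR$ and $b\sqrt j$, respectively.*

*Proof.* Let $G\in\mathcal H_j$ and $M_i=\mathbb E[X_i^*X_i]$. Since $E_iG$ is independent of $\omega_i$,
$$
\sum_i\|X_iE_iG\|^2=\sum_i\|E_iM_i^{1/2}G\|^2\le\sum_i\|M_i^{1/2}G\|^2\le a^2\|G\|^2 .
$$
For $G'\in\mathcal H_{j+1}$, Cauchy–Schwarz and (3) give
$$
|\langle G',X^+G\rangle|\le\sum_i\|Q_iG'\|\,\|X_iE_iG\|\le a\sqrt{j+1}\,\|G'\|\,\|G\| .
$$
The adjoint of $X^-$ is $\sum_iQ_iX_i^*E_i$. By the same argument, it has norm at most $b\sqrt j$ on $\mathcal H_{j-1}$. Finally, for $G'\in\mathcal H_j$,
$$
|\langle G',X^0G\rangle|\le R\sum_i\|Q_iG'\|\,\|Q_iG\|\le jR\,\|G'\|\,\|G\| .\qquad\square
$$

**Concluding the proof.** Let $G\in\mathcal H_\ell$ with $\ell\in\{0,1\}$, and expand $X^{k-\ell}G$ into words in $X^+,X^0,X^-$. No word visits a level above $k$.

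Consider a word with $k_+,k_0,k_-$ letters of the three kinds. It maps $G$ to zero unless $k_-\le k_++\ell$. In that case, since $a\le b$,
$$
a^{k_+}b^{k_-}=(ab)^{(k_++k_-)/2}(b/a)^{(k_--k_+)/2}\le(ab)^{(k_++k_-)/2}(b/a)^{\ell/2}.
$$
By Lemma A.1, the word contributes at most $(b/a)^{\ell/2}(\sqrt{kab})^{k_++k_-}(kR)^{k_0}\|G\|$. Summing over all words,
$$
\|X^{k-\ell}G\|\le(b/a)^{\ell/2}\beta_k^{k-\ell}\|G\| .
$$
The case $\ell=1$ is (2). The case $\ell=0$, applied to the standard basis, gives $\mathbb E\|X^k\|_F^2\le d\beta_k^{2k}$. As $\rho(X)^k\le\|X^k\|_F$, Markov's inequality yields (1). $\square$

## B. Proof of Theorems 4.2 and 5.1

It suffices to prove Theorem 5.1. Let
$$
k=\big\lceil\log_4(2080K^{7/2}/\delta)\big\rceil,\qquad\bar\gamma=\gamma+\frac1{6h}\le\frac76 .
$$
For $C$ large enough, the hypothesis gives $n\ge1000\,kK\sqrt q$.

**The energy norm.** Fix $z\in\mathbb C$ with $|z|\le\bar\gamma$, and define
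$$
v=x-zx',\qquad S=\mathbb E[\bar vv^\top]+B/2 .
$$

**Lemma B.1.** *We have $A(z)+A(z)^*\succeq S$ and $B/2\preceq S\preceq6hB$.*

*Proof.* For $w\in\mathbb C^d$, let $f=x^\top w$ and $f'=x'^\top w$. Then $w^*A(z)w=\mathbb E[\bar f(f-zf')]+\lambda\|w\|_2^2$, and
$$
2\operatorname{Re}\big(\bar f(f-zf')\big)=|f-zf'|^2+|f|^2-|z|^2|f'|^2 .
$$
We have $\mathbb E|f'|^2\le\mathbb E|f|^2$ and $1-\bar\gamma^2\ge1-\gamma-1/(2h)$. Hence
$$
A(z)+A(z)^*\succeq\mathbb E[\bar vv^\top]+B-\frac{\Sigma}{2h}\succeq S .
$$
The upper bound on $S$ follows from $\mathbb E|f-zf'|^2\le(13/6)^2\,\mathbb E|f|^2\le5h\,w^*Bw$. $\square$

Let $M=S^{-1/2}A(z)S^{-1/2}$. By Lemma B.1, $\operatorname{Re}(w^*Mw)\ge\|w\|_2^2/2$. Thus $A(z)$ is invertible and $\|M^{-1}\|_{\rm op}\le2$. The vectors $u=S^{-1/2}x$ and $y=S^{-1/2}\bar v$ satisfy
$$
\|u\|_2^2\le2K,\qquad\|y\|_2^2\le10K,\qquad\mathbb E[uu^*]\preceq2hI,\qquad\mathbb E[yy^*]\preceq I. \tag{4}
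$$

**Powers of the sampling error.** Define
$$
X_i=-\frac1nM^{-1}\big(u_iy_i^*-\mathbb E[uy^*]\big),\qquad X=X(z)=\sum_iX_i ,
$$
so that
$$
S^{-1/2}\hat A(z)S^{-1/2}=M(I-X). \tag{5}
$$
Centering can only decrease second moments in the positive semidefinite order. Hence (4) gives
$$
\Big\|\sum_i\mathbb E[X_i^*X_i]\Big\|_{\rm op}\le\frac4n\big\|\mathbb E[\|u\|_2^2\,yy^*]\big\|_{\rm op}\le\frac{8K}n=:a^2,
$$
$$
\Big\|\sum_i\mathbb E[X_iX_i^*]\Big\|_{\rm op}\le\frac4n\big\|\mathbb E[\|y\|_2^2\,uu^*]\big\|_{\rm op}\le\frac4n\min\{20Kh,\,2Kd\}\le\frac{80Kq}n=:b^2 .
$$
The term $2Kd$ comes from bounding the operator norm by the trace. We also have $\|X_i\|_{\rm op}\le18K/n=:R$ and $\mathbb E\|X\|_F^2\le80K^2/n\le K$.

Since $ab\le26K\sqrt q/n$ and $n\ge1000\,kK\sqrt q$, the quantities in Theorem 4.1 satisfy
$$
\beta_k\le\frac12,\qquad\beta_1\le11\sqrt{\frac{K\sqrt q}{n}},\qquad\frac ba=\sqrt{10q}. \tag{6}
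$$
Applying (2) to each column of $X$ and using $q\le K$, we obtain
$$
\mathbb E\|X(z)^k\|_F^2\le\sqrt{10q}\;4^{1-k}K\le13K^{3/2}4^{-k}. \tag{7}
$$

**Uniformity over the disc.** The matrix
$$
Y(z)=I-B^{1/2}A(z)^{-1}\hat A(z)B^{-1/2}
$$
is holomorphic in a neighborhood of $\{|z|\le\bar\gamma\}$. By (5), it equals $B^{1/2}S^{-1/2}X(z)S^{1/2}B^{-1/2}$. Lemma B.1 therefore gives $\|Y(z)^k\|_F^2\le12h\|X(z)^k\|_F^2$.

The function $z\mapsto\|Y(z)^k\|_F^2$ is subharmonic. On $\{|z|\le\gamma\}$, the Poisson kernel of the disc of radius $\bar\gamma$ is at most $(\bar\gamma+\gamma)/(\bar\gamma-\gamma)\le13h$. Using (7) and $h\le K$,
$$
\mathbb E\sup_{|z|\le\gamma}\|Y(z)^k\|_F^2\le\frac{13h}{2\pi}\int_0^{2\pi}\mathbb E\|Y(\bar\gamma e^{\mathrm i\varphi})^k\|_F^2\,d\varphi\le2028K^{7/2}4^{-k}.
$$
Let $\mathcal E$ be the event that this supremum is smaller than $1$ and that $\|X(\gamma)^k\|_F\le1/2$. By Markov's inequality,
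$$
\Pr(\mathcal E^c)\le(2028+52)K^{7/2}4^{-k}\le\delta .
$$
On $\mathcal E$, we have $\rho(Y(z))<1$ for all $|z|\le\gamma$. Hence $\hat A(z)$ is invertible on this disc, and FQI is stable.

**The error.** From now on, $z=\gamma$. The identity $A(\gamma)\theta^*=g$ reads $\mathbb E[x\xi]=\lambda\theta^*$. Therefore
$$
\hat g-\hat A(\gamma)\theta^*=\frac1n\sum_i\big(x_i\xi_i-\mathbb E[x\xi]\big).
$$
Together with (5), this gives on $\mathcal E$
$$
S^{1/2}(\hat\theta-\theta^*)=(I-X)^{-1}F=(I-X^k)^{-1}\sum_{j=0}^{k-1}X^jF,\qquad F:=\frac1n\sum_iM^{-1}\big(u_i\xi_i-\mathbb E[u\xi]\big).
$$
We have $\mathbb E\|F\|_2^2\le8K\sigma^2/n$ and, on $\mathcal E$, $\|(I-X^k)^{-1}\|_{\rm op}\le2$. For $j<k$, we have $\beta_{j+1}\le\min\{(j+1)\beta_1,1/2\}$, so
$$
\sum_{j=1}^{k-1}\beta_{j+1}^j\le\beta_1\sum_{j\ge1}(j+1)2^{1-j}=6\beta_1 .
$$
We now use $\Sigma\preceq2hS$, (2) and (6) to conclude that
$$
\Big(\mathbb E\big[\|\hat\theta-\theta^*\|_\Sigma^2\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le2\sqrt{2h}\,\sqrt{\frac{8K\sigma^2}n}\Big(1+6\beta_1\sqrt{b/a}\Big)\le C\sigma\sqrt h\,\sqrt{\frac Kn}\Big(1+\sqrt{\frac{Kq}n}\Big).
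$$

It remains to bound $\sigma$. By Lemma B.1 and Cauchy–Schwarz,
$$
\|\theta^*\|_S^2\le2\theta^{*\top}g\le2\|r\|\,\|\theta^*\|_\Sigma\le2\sqrt{2h}\,\|r\|\,\|\theta^*\|_S .
$$
Since $\xi=r-v^\top\theta^*$, we get $\sigma\le\|r\|+\|\theta^*\|_S\le4\sqrt h\,\|r\|$. $\square$

## C. Proof of Theorems 4.3 and 5.2

**The construction.** Fix an integer $D\ge1$ and $t\in(0,1]$. Assume that $\gamma\ge1/2$ and $\eta:=1-\gamma\le t^2$. Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. We use the following deterministic chain, where $j$ ranges over $[D]$.

| State | Successor | Feature | Reward | Number of samples starting here |
|---|---|---|---|---|
| $\mathsf o$ | $\mathsf o$ | $e_0$ | 1 | $N$ |
| $\mathsf u_j$ | $\mathsf v_j$ | $(\gamma+t)e_0+e_j$ | 0 | $U_j$ |
| $\mathsf v_j$ | $\mathsf u_j$ | $e_0$ | 0 | $V_j$ |
| $\mathsf w_j$ | $\mathsf w_j$ | $e_j$ | 0 | $W_j$ |
| $\bot$ | $\bot$ | $0$ | 0 | (not needed) |

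Any distribution $\mu$ with $\mu(\mathsf u_j)=\mu(\mathsf v_j)$ for all $j$ is stationary. Set $\Lambda_0=\eta N+n\lambda$ and $\Lambda_j=\eta W_j+n\lambda$. We have $n\hat g=Ne_0$, and the only entries of $n\hat A(\gamma)$ that can be nonzero are
$$
\begin{aligned}
(0,0)&:\ \ \Lambda_0+\sum_j\Big[t\big((\gamma+t)U_j-\gamma V_j\big)+(1-\gamma^2)V_j\Big],\\
(0,j)&:\ \ (\gamma+t)U_j-\gamma V_j,\\
(j,0)&:\ \ tU_j,\\
(j,j)&:\ \ U_j+\Lambda_j .
\end{aligned}
$$
Let $Z_j=(U_j-V_j)\Lambda_j/(U_j+\Lambda_j)$, with $Z_j=0$ if $\Lambda_j=0$. When $\Lambda_1,\dots,\Lambda_D$ are positive, eliminating the coordinates $1,\dots,D$ leaves the Schur complement
$$
\hat s=\gamma t\sum_jZ_j+\Lambda_0+\sum_j\Big[t^2\frac{U_j\Lambda_j}{U_j+\Lambda_j}+(1-\gamma^2)V_j\Big]. \tag{8}
$$
If $\hat s\ne0$, the zeroth coordinate of LSTD is $\hat\theta_0=N/\hat s$.

Since $U_j\Lambda_j/(U_j+\Lambda_j)\le(U_j+\Lambda_j)/4$, we have
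$$
\hat s\le\gamma t\sum_jZ_j+P,\qquad P:=\Lambda_0+\sum_j\Big[\frac{t^2}4(U_j+\Lambda_j)+(1-\gamma^2)V_j\Big]. \tag{9}
$$
The variable $P$ equals $n\lambda(1+Dt^2/4)$ plus a sum of $n$ i.i.d. variables with values in $[0,2t^2]$.

**Lemma C.1** (Accumulated bias). *Suppose that $\mathbb EU_j=\mathbb EV_j=\mathbb E\Lambda_j=m>0$ for all $j\in[D]$. Then*
$$
\Pr\Big(\sum_jZ_j>-\frac D8\Big)\le\frac{36}m+\frac{2048\,m}D .
$$

*Proof.* Let $T_j=(U_j+V_j)/2$, and let $\mathcal G$ be the $\sigma$-field generated by all the $T_j$ and $W_j$. Given $\mathcal G$, the $U_j$ are independent with law $\operatorname{Bin}(2T_j,1/2)$. In particular, $\mathbb E[(U_j-V_j)^2\mid\mathcal G]=2T_j$. If $\Lambda_j>0$, the symmetry between $U_j$ and $V_j$ gives
$$
\mathbb E[Z_j\mid\mathcal G]=-\frac12\,\mathbb E\Big[\frac{\Lambda_j(U_j-V_j)^2}{(U_j+\Lambda_j)(V_j+\Lambda_j)}\,\Big|\,\mathcal G\Big]\le-\frac{\Lambda_jT_j}{(\Lambda_j+T_j)^2}.
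$$
Thus every conditional mean is nonpositive. It is at most $-3/16$ if both $T_j$ and $\Lambda_j$ lie in $[m/2,3m/2]$.

We have $\operatorname{Var}T_j\le m/2$ and $\operatorname{Var}\Lambda_j\le m$. By Chebyshev's inequality, the last condition fails for a given $j$ with probability at most $6/m$. By Markov's inequality, it holds for at least $5D/6$ indices, except with probability $36/m$. In that case, $\sum_j\mathbb E[Z_j\mid\mathcal G]\le-5D/32$.

Finally, $|Z_j|\le|U_j-V_j|$ and conditional independence give
$$
\mathbb E\Big(\sum_j\big(Z_j-\mathbb E[Z_j\mid\mathcal G]\big)\Big)^2\le2mD .
$$
Hence a deviation larger than $D/32$ has probability at most $2048\,m/D$. $\square$

**Lemma C.2** (Divergence). *If $N\ge1$, $\Lambda_1,\dots,\Lambda_D>0$ and $\hat s<0$, then FQI diverges.*

*Proof.* The first two conditions give $\hat A(0)\succ0$. Furthermore, $\det(n\hat A(\gamma))=\hat s\prod_j(U_j+\Lambda_j)<0$. Hence $\det\hat A(z_0)=0$ for some $z_0\in(0,\gamma)$.

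For $\theta^{(0)}=0$ and small $z$, summing the geometric series gives
$$
\sum_{k\ge0}(z/\gamma)^k\big(\theta^{(k+1)}-\theta^{(k)}\big)=\hat A(z)^{-1}\hat g .
$$
By Cramer's rule, the zeroth coordinate of the right-hand side is
$$
\frac{N\prod_j\big(U_j+(1-z)W_j+n\lambda\big)}{\det(n\hat A(z))}.
$$
The numerator is positive at $z_0$, so this rational function has a pole there. The series therefore has radius of convergence at most $z_0<\gamma$, and $\limsup_k\|\theta^{(k)}\|_2^{1/k}>1$. $\square$

**Proof of Theorem 4.3: divergence and the term $n_*/n$.** Let $\lambda=0$ and
$$
D=d-1,\qquad q=\min\{d,H\},\qquad t=q^{-1/2},\qquad p=\frac9{LH},\qquad m=np .
$$
Note that $\eta\le t^2$. Choose
$$
\mu(\mathsf u_j)=\mu(\mathsf v_j)=p,\qquad\mu(\mathsf w_j)=Hp,\qquad\mu(\mathsf o)=HpDt^2 .
$$
These masses sum to at most $3DHp\le1$, and the remainder goes to $\bot$. Since $Dt^2\ge1/2$, we have $\Sigma\succeq Hp\operatorname{diag}(1/2,1,\dots,1)$. As $\gamma+t\le2$, the leverage is at most $9/(Hp)=L$.

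Replacing the counts in (8) by their expectations gives the population Schur complement
$$
s=mD\Big(\frac32t^2+1-\gamma^2\Big)=\mathbb EP,\qquad0<s\le\frac72mDt^2 .
$$
As $\mathbb EN=HmDt^2$, we get $\theta_0^*=\mathbb EN/s\ge2H/7$. Define
$$
\kappa=\frac1{112\,mt}=\frac{n_*}{1008\,n},\qquad\kappa'=\min\{\kappa,1\}.
$$

Assume for now that $n\le cLHq$, which includes the case $n\le cn_*$. Then $m/D\le18c$, while the hypothesis on $n$ gives $m\ge9C$. Consider the following four events.

- $\sum_jZ_j\le-D/8$. By Lemma C.1, this fails with probability $O(1/m+m/D)$.
- $P\le s+tD/32$. Since $\operatorname{Var}P\le2t^2s\le7mDt^4$, this fails with probability $O(m/D)$.
- $N\ge(1-\kappa'/2)\,\mathbb EN$. This fails with probability at most $4(1+\kappa^{-2})/\mathbb EN=O(1/m+m/D)$.
- $W_j\ge1$ for all $j$. This fails with probability at most $de^{-9n/L}$.

For $C$ large and $c$ small, all four hold with probability at least $0.9$. On their intersection, (9) and $\gamma\ge1/2$ give
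$$
\hat s\le s-\frac{tD}{32}\le(1-\kappa)s .
$$
If $n<n_*/1008$, then $\hat s<0$, and Lemma C.2 proves the second statement of the theorem.

For the error, there are three cases.

- If $\hat s=0$, the error is infinite.
- If $\hat s<0$, then $\hat\theta_0<0$, so $|\hat\theta_0-\theta_0^*|\ge\theta_0^*$.
- If $\hat s>0$, then $\kappa<1$ and $\hat\theta_0/\theta_0^*\ge(1-\kappa/2)/(1-\kappa)\ge1+\kappa/2$.

Since $\|r\|^2=\mu(\mathsf o)$ and $\phi(\mathsf o)=e_0$, we have $\|\hat\theta-\theta^*\|_\Sigma\ge\|r\|\,|\hat\theta_0-\theta_0^*|$. In every case,
$$
\|\hat\theta-\theta^*\|_\Sigma\ge\frac{H\|r\|}7\min\Big\{1,\frac{n_*}{1008\,n}\Big\}. \tag{10}
$$

**Proof of Theorem 4.3: the term $\sqrt{LH/n}$.** We use a second instance. It has an absorbing state of mass $1/L$, feature $e_0$ and reward $1$. It also has a two-state cycle with features $e_0$ and $0$, each state having mass $1/(LH)$. Each of the other $d-1$ basis vectors is the feature of its own absorbing state of mass $1/L$, and the remaining mass goes to $\bot$. All other rewards are zero. The leverage is at most $L$, and $\hat A(\gamma)$ is diagonal.

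Let $N$ count the samples at the rewarding state, and let $U$ count those at the cycle state with feature $e_0$. Set $m=n/(LH)\ge C$. Then
$$
\theta_0^*=\frac H2,\qquad\hat\theta_0=\frac N{\eta N+U},\qquad\hat\theta_0-\theta_0^*=\frac H2\cdot\frac{\eta N-U}{\eta N+U}.
$$
The variable $\eta N-U$ is a sum of i.i.d. centered variables bounded by $1$, with total variance in $[m,2m]$. By the Berry–Esseen theorem, $|\eta N-U|\ge c\sqrt m$ with probability at least $0.95$. By Chebyshev's inequality, $\eta N+U\le3m$ with probability at least $0.95$. Hence, with probability at least $0.9$,
$$
\|\hat\theta-\theta^*\|_\Sigma\ge cH\|r\|\sqrt{LH/n}. \tag{11}
$$
If $n\le cLHq$, we choose the instance that gives the larger of the bounds (10) and (11). Otherwise, $n_*/n\le c^{-1/2}\sqrt{LH/n}$ and (11) suffices. $\square$

**Proof of Theorem 5.2, second part.** We return to the first construction, with
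$$
m=\frac{n^{1/3}}{100},\qquad t=\sqrt{\frac mn},\qquad D=\Big\lfloor\frac n{4m}\Big\rfloor\ge\frac n{8m},
$$
and we first consider the penalty $\lambda_0=t^2=n^{-2/3}/100$. The hypothesis on $\gamma$ is $\eta\le t^2$.

Let $\mu(\mathsf u_j)=\mu(\mathsf v_j)=m/n$, and give the remaining mass, which is at least $1/2$, to $\mathsf o$. Then $\Lambda_j=m$ for $j\in[D]$. By the observation after (9), $P\le m(1+1/16)+2t^2n\le4m$ deterministically.

By Lemma C.1, for $n$ large enough, we have $N\ge1$ and $\sum_jZ_j\le-D/8$ with probability at least $0.9$. On this event,
$$
\hat s\le4m-\frac{tD}{16}\le4m-\frac1{128}\sqrt{\frac nm}<0,
$$
because $m<n^{1/3}/64$. By Lemma C.2, FQI diverges.

Finally, multiply all features by $\sqrt{\lambda/\lambda_0}$ and replace $\lambda_0$ by $\lambda$. This only rescales the iterates. The original features have squared norm at most $5$ and $\lambda\le\lambda_0/5$, so the new features lie in the unit ball. $\square$

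## D. Comparison with TD(0)

For completeness, we justify the comparison made in Section 4. The argument is the usual mean-square recursion, combined with the splitting of Liu & Olshevsky (2021).

Let $\lambda=0$, and let $\tilde\Sigma$ satisfy $\Sigma/2\preceq\tilde\Sigma\preceq2\Sigma$. By the matrix Chernoff inequality (Tropp, 2012), the empirical second moment of $CL\log(2d)$ separate samples has this property with probability at least $0.99$. Starting from zero, we use each remaining sample once:
$$
\theta\leftarrow\theta+\alpha\tilde\Sigma^{-1}x\,\big(r-v^\top\theta\big),\qquad v=x-\gamma x' .
$$
Let $\Delta$ and $\Delta_+$ denote $\theta-\theta^*$ before and after a step. For $\alpha\le1/(4L)$, Lemma B.1 gives
$$
\begin{aligned}
\mathbb E\big[\|\Delta_+\|_{\tilde\Sigma}^2\mid\Delta\big]&\le\|\Delta\|_{\tilde\Sigma}^2-2\alpha\Delta^\top A(\gamma)\Delta+4\alpha^2L\big(\sigma^2+\Delta^\top\mathbb E[vv^\top]\Delta\big)\\
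&\le\Big(1-\frac\alpha{4H}\Big)\|\Delta\|_{\tilde\Sigma}^2+4\alpha^2L\sigma^2 .
\end{aligned}
$$
By the last step of Appendix B, $\sigma^2\le16H\|r\|^2$ and $\|\theta^*\|_\Sigma\le4H\|r\|$. With $\alpha=c\varepsilon^2/L$, the mean squared error is therefore at most $\varepsilon^2H^2\|r\|^2$ after $CLH\varepsilon^{-2}\log(2/\varepsilon)$ steps.
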